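\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tg}{tag}
\DeclareMathOperator{\tsp}{tsp}
\DeclareMathOperator{\polylog}{polylog}

\title{Distributed Local Multi-Aggregation with Few Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local multi-aggregation, every root in a set $S$ evaluates its own aggregate over its $k$-neighborhood, along shortest paths. Dissler, Holzer and Wattenhofer solve this problem in $\BO(|S|+k)$ rounds of the CONGEST model, with $\Theta(m|S|)$ messages in the worst case. For undirected graphs with polynomially bounded positive integer lengths, we give a randomized algorithm that uses $\tO(\sigma+h)$ rounds and $\tO(\min\{m\sigma,\ m+n^{3/2}\sigma^{1/2}\})$ messages. Here $\sigma\le|S|$ is a known bound on the number of roots within distance $k$ of a node, and $h\le k$ is a known bound on the number of edges of a shortest path of length at most $k$. An aggregation may use all shortest paths, provided that each node combines its incoming values by an associative and commutative operation. Nodes learn their exact distances and one parent per root, and the remaining shortest-path edges are stored at helper nodes. The bound is one point on a trade-off between rounds and messages. Up to polylogarithmic factors, this trade-off is optimal in the worst case among algorithms that evaluate shortest-path edges one at a time.
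\end{abstract}

\section{Introduction}

The nodes of a large network often want different summaries of the data around them: one wants a maximum, another an average, a third the number of shortest paths through each nearby node. Their neighborhoods overlap, so their computations compete for the same edges. Dissler, Holzer and Wattenhofer~\cite{DHW} call this task \emph{local multi-aggregation}. Their main theorem says that the shortest-path graphs of depth $k$ around a set $S$ of roots can be built, and values can be aggregated through them, in $\BO(|S|+k)$ rounds. On unweighted graphs this running time cannot be improved in the worst case.

The number of messages is another matter. Their algorithm sends one message for each root across each edge of that root's shortest-path graph, which can add up to $m|S|$ messages. Yet the values to be aggregated occupy only $n|S|$ words. Messages can be saved by letting one node simulate a large piece of the network, but that node must first learn the piece, and this takes time. The difficulty is greatest in the local regime, where $|S|+k$ is much smaller than $n$ and no node has time to learn more than a small part of the graph.

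We show that a polynomial saving is possible in this regime as well, on all sufficiently dense graphs, at the cost of polylogarithmic factors in the running time.

\subsection{Our Contribution}

All results are for undirected graphs with positive integer edge lengths of size $n^{\BO(1)}$. Every edge is crossed in one round, whatever its length. The nodes know a bound $\sigma$ on the number of roots within distance $k$ of any node, and a bound $h$ on the number of edges of any shortest path of length at most $k$. The values $\sigma=|S|$ and $h=\min\{k,n\}$ are always valid.

We write $\calL_r$ for the directed leveled graph (DLG) formed by all shortest paths of length at most $k$ from the root $r$. A \emph{sweep} passes $\BO(\log n)$-bit values up or down all these graphs. In it, each node combines the values of its children, or of its parents, by an associative and commutative operation that may depend on the root (Definition~\ref{def:sweep}).

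\begin{theorem}\label{thm:main}
Let $g\ge1$ be an integer. With high probability, Algorithm \textsc{HelperComp} tells every node all roots within distance $k$ and their exact distances, and stores every arc of every $\calL_r$ at a helper node. Algorithm \textsc{HelperAgr} then performs a sweep for all roots. Each of the two algorithms uses
\[
\tO\left(\sigma+h+n/g^2\right)\text{ rounds}\qquad\text{and}\qquad
\tO\left(\min\{m\sigma,\ m+gn\sigma\}\right)\text{ messages.}
\]
For $g=\lceil\sqrt{n/(\sigma+h)}\,\rceil$ this is $\tO(\sigma+h)$ rounds and $\tO(\min\{m\sigma,\ m+n^{3/2}\sigma^{1/2}\})$ messages.
\end{theorem}

\begin{theorem}\label{thm:tree}
Within the same bounds, every node can learn its parent in a shortest-path tree $T_r$ for each root $r$ within distance $k$, and sweeps can be restricted to these trees.
\end{theorem}

For example, take $\sqrt n$ roots whose neighborhoods cover the graph, and $k\le\sqrt n$. The running time is $\tO(\sqrt n)$. The number of messages drops from $n^2$ to $\tO(n^{7/4})$ if $m=n^{3/2}$, and from $n^{5/2}$ to $\tO(n^2)$ if $m=\Theta(n^2)$. Whenever $m\ge n^{3/2}\sigma^{1/2}$, all aggregations together cost $\tO(m)$ messages, about as much as flooding the graph once.

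The exponents cannot be improved by algorithms of this kind. Call an algorithm \emph{edgewise} if each arc of each $\calL_r$ is evaluated at some node that knows the edge and handles values of its two endpoints (Definition~\ref{def:edgewise}). Our algorithm and that of~\cite{DHW} are both edgewise.

\begin{theorem}\label{thm:lower}
There is a constant $A$ such that the following holds for all large even $n$, all $1\le\sigma\le n$ and all $1\le T\le n/(A\log^2n)$. There is an unweighted graph with $n$ nodes, $\BO(n\sqrt{n/T})$ edges and diameter $k=\BO(\log n)$ on which every edgewise algorithm that serves $\sigma$ roots in $T$ rounds sends $\Omega(n\sigma\sqrt{n/T}/\log n)$ messages.
\end{theorem}

Theorem~\ref{thm:main} matches this bound up to polylogarithmic factors once $T\ge\sigma\polylog n$. We do not prove the lower bound for unrestricted algorithms.

\begin{theorem}\label{thm:apps}
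Suppose that the nodes know $|S|$ and a bound $h$ on the number of edges of all shortest paths. With high probability, $\tO(|S|+h)$ rounds and $\tO(m+n^{3/2}|S|^{1/2})$ messages suffice to compute
\begin{enumerate}
\item the betweenness dependency of each $r\in S$ on each node, up to a factor $1\pm n^{-\alpha}$ for any constant $\alpha$;
\item a $2$-approximate minimum routing cost tree for $S$.
\end{enumerate}
The inverse closeness centralities of all nodes can be estimated within $\varepsilon$ times the weighted diameter in $\tO(\varepsilon^{-2}+h)$ rounds with $\tO(m+n^{3/2}/\varepsilon)$ messages.
\end{theorem}

Theorem~\ref{thm:main} gives up some features of the theorem in~\cite{DHW}. It is randomized and hides polylogarithmic factors. A node does not learn the list of all its parents, which is unavoidable (Remark~\ref{rem:lower}). Incoming values must be combined by an associative and commutative operation, as they are in all examples and applications of~\cite{DHW}. Parent lists and arbitrary message handlers remain available in $\tO(\sigma+h)$ rounds with $\tO(m\sigma)$ messages (Remark~\ref{rem:explicit}).

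The algorithm splits the edges into expanders. In each expander it divides the nodes into about $g$ random groups, and a helper learns the edges between two groups. A node then talks to about $g$ helpers per root instead of all its neighbors. The obstacle is delay. A helper in an expander with $c$ nodes may receive many values at once, so a single hop can take $\tO(1+c/g^2)$ rounds, and we cannot slow down all $h$ hops by this factor. We therefore put only edges of similar length into one expander. A shortest path then pays each expander's delay only $\polylog n$ times, and its total delay is $\tO(h+n/g^2)$. The delays distort a search, but only by an additive error, which we remove by scaling.

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:clusters} to~\ref{sec:algo}, Theorem~\ref{thm:tree} in Section~\ref{sec:tree}, Theorem~\ref{thm:apps} in Section~\ref{sec:apps}, and Theorem~\ref{thm:lower} in the appendix.

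\subsection{Related Work}

\paragraph{(Local multi-)aggregation}
The framework of~\cite{DHW} builds on the multi-source search of Holzer and Wattenhofer~\cite{HW}. The source detection algorithm of Lenzen and Peleg~\cite{LP} finds the distances in $\BO(\sigma+k)$ rounds. All these algorithms send $\Omega(m\sigma)$ messages in the worst case.

\paragraph{Message complexity}
The closest earlier work is by Dufoulon, Pai, Pandurangan, Pemmaraju and Robinson~\cite{DPPPR}. They solve unweighted all-pairs shortest paths in $\tO(n^{2-\varepsilon})$ rounds with $\tO(n^{2+\varepsilon})$ messages, for any $0\le\varepsilon\le1$. For weighted graphs, even with directions and negative weights, they use $\tO(n^2)$ rounds and $\tO(n^2)$ messages. As in our algorithm, some nodes combine messages on behalf of others. Their savings require superlinear time. At the global end $\sigma=h=n$, Theorem~\ref{thm:main} gives $\tO(n)$ rounds and $\tO(n^2)$ messages for undirected graphs, but our subject is the sublinear range $\sigma+h\ll n$.

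\paragraph{Shortest Paths}
Nanongkai~\cite{Nan} approximates $h$-hop distances from $|S|$ sources in $\tO(|S|+h+D_h)$ rounds, where $D_h$ is the hop diameter. Exact all-pairs distances take $\tO(n)$ rounds~\cite{BN,GT}. We turn approximate searches into exact ones by the smoothing method of Rozho\v{n}, Haeupler, Martinsson, Grunau and Zuzic~\cite{RHMGZ}, together with the boosting step of Klein and Subramanian~\cite{KS}. The method of Lemma~\ref{lem:search}, including its overlapping windows, is theirs. We give a full proof because we need to know that only paths of small delay matter.

\paragraph{Expanders and scheduling}
Assigning tuples of node groups to processors is due to Dolev, Lenzen and Peled~\cite{DLP}. Chang, Pettie and Zhang~\cite{CPZ} combined it with expander decomposition to list triangles. The general expander routing schemes of~\cite{GKS,GL} lose a superpolylogarithmic factor. We avoid them by letting random walks meet, as was done for leader election in~\cite{KPPRT}. We also use the low-diameter partitions of Miller, Peng and Xu~\cite{MPX} and random delays~\cite{LMR,Gha}. Grouping edges by length and isolating a root by sampling are standard. Our lower bound is a counting argument in the style of Hong and Kung~\cite{HK}.

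\section{Model, Definitions and Problems}

\paragraph{Model:}
The network is a connected simple undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges and lengths $\omega:E\to\{1,\dots,n^{\BO(1)}\}$. Nodes have distinct $\BO(\log n)$-bit IDs and private random bits, and local computation is free. They start together, and in each round a node may send $\BO(\log n)$ bits over each incident edge. A node knows the lengths of its edges, whether it is a root, and the numbers $n,k,\sigma,h,g$. We may assume $1\le\sigma,h,g\le n$ and $k\le n^{\BO(1)}$.

The notation $\tO$ hides factors polylogarithmic in $n$. With high probability (w.h.p.) means with probability $1-n^{-\alpha}$ for any desired constant $\alpha$. We write $\dist$ for the weighted distance, $\hop$ for the unweighted distance, and $N_k(r)=\{v:\dist(r,v)\le k\}$.

\begin{definition}[DLG]
The graph $\calL_r$ has node set $N_k(r)$. It has an arc $(u,v)$ for every edge $e=\{u,v\}$ with $\dist(r,v)=\dist(r,u)+\omega(e)\le k$. We call $u$ a parent of $v$, and $v$ a child of $u$.
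\end{definition}

Every directed path in $\calL_r$ is a shortest path of length at most $k$, so it has at most $h$ edges.

The conductance of a graph is the minimum, over all cuts, of the number of cut edges divided by the smaller of the degree sums of the two sides. A lazy random walk stays put with probability $1/2$ and otherwise moves to a uniformly random neighbor.

\begin{fact}[{\cite[Theorem 1.5]{CS}}]\label{fact:decomp}
In $\polylog n$ rounds one can compute, w.h.p., node-disjoint subgraphs of conductance at least $1/\polylog n$ that together contain at least half of the edges.
\end{fact}

\begin{fact}[\cite{JS}]\label{fact:mix}
There is $\tau=\polylog n$ such that in each of these subgraphs, a lazy walk of $\tau$ steps from any start ends at $v$ with probability between $1/2$ and $3/2$ times $\deg(v)/\sum_u\deg(u)$. In particular, the subgraph has hop diameter at most $\tau$.
\end{fact}

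\subsection{Problem Statements}

\begin{definition}[Sweep]\label{def:sweep}
For each root $r$, let $\oplus_r$ be an associative and commutative operation on $\BO(\log n)$-bit values with a neutral element, and let $\varphi_r$ be a function. Both are determined by an $\BO(\log n)$-bit descriptor known in $N_k(r)$, such as the ID of $r$. Each $v\in N_k(r)$ has a private function $f_{r,v}$. In an \emph{upward sweep}, $v$ computes the $\BO(\log n)$-bit value
\[
y_r(v)=f_{r,v}\Big(\bigoplus_{u\text{ child of }v\text{ in }\calL_r}\varphi_r\big(v,u,\omega(\{u,v\}),y_r(u)\big)\Big),
\]
where the sum is taken with $\oplus_r$. A \emph{downward sweep} uses the parents in place of the children.
\end{definition}

Local multi-aggregation asks for the distances from the roots and for a sweep, either through the graphs $\calL_r$ or through one shortest-path tree $T_r\subseteq\calL_r$ per root.

For the applications, let $\tsp_r(v)$ be the number of shortest $r$-$v$-paths. The \emph{dependency} $\delta_{r*}(v)$ of $r$ on $v\ne r$ is the sum, over all $t\notin\{r,v\}$, of the fraction of shortest $r$-$t$-paths that contain $v$. The \emph{inverse closeness centrality} of a node is its average distance to the other nodes. The \emph{routing cost} of a tree $T$ for $S$ is $\sum_{u,v\in S}\dist_T(u,v)$.

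\section{Local Multi-Aggregation}

\begin{example}
An upward sweep with $\oplus_r=\max$, in which $f_{r,v}$ takes the maximum with the value of $v$, gives $r$ the largest value in $N_k(r)$. The same sweep with addition, restricted to $T_r$, gives the sum. A downward sweep through $\calL_r$ with addition counts shortest paths.
\end{example}

\begin{remark}[Parent lists are expensive]\label{rem:lower}
Let $U$ and $U'$ be sets of $\Theta(n)$ nodes joined by a complete bipartite graph. Add $\sigma\le n/3$ roots, each adjacent to one fixed node of $U$ and to an independent random subset of $U$. Take unit lengths and $k=2$. The parents of $v\in U'$ in $\calL_r$ are the neighbors of $r$, so the parent lists of $v$ contain $\Omega(n\sigma)$ random bits that $v$ does not know initially. In an execution of $n^{\BO(1)}$ rounds, a message together with its edge and round is described by $\BO(\log n)$ bits. Hence $v$ must receive $\Omega(n\sigma/\log n)$ messages, and the total is $\Omega(m\sigma/\log n)$.
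\end{remark}

Throughout this section let $K=\Theta(\sigma\log n)$ be an integer with a sufficiently large constant. In particular, $K\ge\max\{2,\sigma\}$.

\subsection{Parts and Clusters}\label{sec:clusters}

We will need shared random numbers, and the diameter of $G$ may be too large to broadcast them. So we first cut $G$ into parts of small hop diameter.

\begin{lemma}\label{lem:parts}
With $\tO(h)$ rounds and $\tO(m)$ messages one can compute, w.h.p., $\BO(\log n)$ partitions of $V$ with two properties. Each part has a rooted spanning tree of depth $\tO(h)$. Each node $r$ knows a partition in which all nodes within $h$ hops of $r$ lie in one part.
\end{lemma}

\begin{proof}
We use the construction of~\cite{MPX}. Each node $v$ draws an integer $X_v\ge0$ with $\Pr[X_v\ge t]=(1-\frac1{8h})^t$. A node $x$ joins the center $v$ that maximizes $X_v-\hop(v,x)$, with ties broken by ID.

\textbf{Runtime:} W.h.p.\ all $X_v$ are at most some $t_0=\BO(h\log n)$. Node $v$ starts a breadth-first search at time $t_0-X_v$, and each node forwards only the search that it joins. This yields the parts and trees in $\BO(t_0)$ rounds with $\BO(m)$ messages. Then the nodes with a neighbor in another part flood one bit for $h-1$ hops. A node remains unreached exactly if all nodes within $h$ hops lie in its part.

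\textbf{Correctness:} Fix $r$ and $v$, and condition on all $X_u$ with $u\neq v$. Then $r$ joins $v$ exactly if $X_v\ge\theta$, for some integer $\theta\ge0$. Given this event, $X_v\ge\theta+2h+1$ has probability $(1-\frac1{8h})^{2h+1}\ge5/8$. In that case $v$ wins at $r$ by more than $2h$, so it wins at all nodes within $h$ hops. Summing over $v$, one partition is good for $r$ with probability at least $5/8$. We repeat $\BO(\log n)$ times.
\end{proof}

Each root chooses one good partition, and we process the partitions one after another. From now on we fix a partition, keep only the roots that chose it, and let $G'$ be $G$ without the edges between parts. The part of a root $r$ contains $N_k(r)$, so $\calL_r$ is the same in $G'$ as in $G$. We also have the following property.
\begin{quote}
$(*)$ If $P$ is a shortest $u$-$v$-path in $G'$ and $\dist_{G'}(r,u)+\omega(P)\le k$ for a root $r$, then $P$ has at most $h$ edges.
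\end{quote}
Indeed, a shortest $u$-$v$-path in $G$ is no longer than $P$, so it lies in $N_k(r)$ and hence in $G'$. Thus $P$ is also shortest in $G$.

\begin{lemma}\label{lem:clusters}
With $\tO(1)$ rounds and $\tO(m)$ messages one can, w.h.p., partition the edges of $G'$ into subgraphs, called \emph{clusters}, such that
\begin{enumerate}
\item each cluster satisfies Fact~\ref{fact:mix}, and each node lies in $\BO(\log^2n)$ clusters;
\item a shortest path of $G'$ has at most $2\tau$ edges in any one cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $i$, take the edges with length in $[2^i,2^{i+1})$. Apply Fact~\ref{fact:decomp} to each component that they form, remove the edges covered, and repeat. There are $\BO(\log n)$ values of $i$ and $\BO(\log n)$ repetitions, and each round costs $\BO(m)$ messages.

Consider the first and the last node of a shortest path that lie in a given cluster of class $i$. They are at distance at most $\tau2^{i+1}$, and every edge of the cluster has length at least $2^i$. This proves the second claim.
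\end{proof}

\subsection{Helpers}\label{sec:helpers}

A \emph{block} is a set of edges of one cluster. Its \emph{helper} is a process at some node that knows these edges and their lengths. A \emph{link} is a stored route between the helper and an endpoint of one of these edges. It can be used in both directions by \emph{packets} of $\BO(\log n)$ bits.

\begin{lemma}\label{lem:helpers}
With $\tO(K+n/g^2)$ rounds and $\tO(\min\{mK,\ m+gnK\})$ messages one can construct the following, w.h.p. For each \emph{number} $z\in\{1,\dots,K\}$, the edges of $G'$ are partitioned into blocks. Each block has a helper, with one link to each endpoint of its edges. Moreover:
\begin{enumerate}
\item[(H1)] A link stays in the cluster of its block and has at most $2\tau$ edges.
\item[(H2)] For each $z$, an edge of a cluster with $c$ nodes is used $\tO(1+c/g^2)$ times by the links of number $z$.
\item[(H3)] Summed over all $z$, each edge is used $\tO(K+n/g^2)$ times by links, and the number of links is $\tO(\min\{mK,\ m+gnK\})$.
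\end{enumerate}
\end{lemma}

\begin{proof}
Clusters share no edges and work in parallel. Fix a cluster with $c$ nodes and average degree $d$; all degrees below refer to the cluster. Its nodes build a spanning tree of depth at most $\tau$ and learn $c$ and $d$, with $\tO(1)$ rounds and $\tO(cd)$ messages. We show that the cluster needs
\begin{equation}\label{eq:budget}
\tO\left(\min\{cdK,\ cd+gcK\}\right)
\end{equation}
messages and links. This suffices, since the values $cd$ sum to at most $2m$ and the values $c$ sum to $\tO(n)$.

A \emph{direct} edge is a block by itself for every $z$, and one of its endpoints is its helper. If $d\le g$, we make all edges direct, and all claims hold. Otherwise let
\[
\gamma=\max\{g,\lceil d/K\rceil\},\qquad B=\lceil K\gamma/d\rceil .
\]
These parameters satisfy
\begin{equation}\label{eq:par}
g\le\gamma\le d<c,\qquad d/\gamma\le K,\qquad Bd/\gamma\le2K,\qquad \lceil K/B\rceil\le2d/\gamma .
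\end{equation}
Since $\gamma K\le\min\{dK,\ gK+d+K\}$, a cost of $\tO(c\gamma K)$ is within~\eqref{eq:budget}. We make all edges at nodes of degree less than $\gamma$ direct. There are at most $c\gamma$ of them.

\textbf{Terminals and helpers:}
A node $v$ of degree at least $\gamma$ creates $\lceil\deg(v)/d\rceil$ \emph{terminals}. It divides its other edges among them, at most $2d$ to each. There are at most $2c$ terminals. Each picks a uniformly random \emph{group} in $\{1,\dots,\gamma\}$ and announces it over its edges. For $i\le j$, block $(i,j)$ consists of the edges whose two terminals have groups $i$ and $j$. It has $B$ helpers $(i,j,b)$, one for each \emph{batch} $b\in\{0,\dots,B-1\}$. Number $z$ uses batch $z\bmod B$.

Each node $v$ also hosts $\lfloor2\deg(v)/d\rfloor$ \emph{cells}. There are between $c$ and $2c$ cells, and we number them along the spanning tree. The helpers are listed batch by batch and dealt to the cells cyclically. A cell receives at most $\gamma^2/c+1$ helpers of each batch and at most $\gamma^2B/c+1$ in total.

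\textbf{Walks:}
Let $\lambda=\Theta(\log n)$ be large enough. Each terminal starts $\lambda\gamma$ independent lazy walks of $\tau$ steps, and each helper starts $\lambda\lceil c/\gamma\rceil\le2\lambda c/\gamma$. A walk carries a unique name and the group or label of its owner, and the nodes on its way record its steps. At its last node it picks a uniformly random cell, or is discarded if the node has none. A node that has cells has degree between $d/2$ and $d$ per cell. By Fact~\ref{fact:mix}, a walk therefore ends in any given cell with probability between $1/(4c)$ and $3/(2c)$.

Suppose that every node $v$ starts at most $q\deg(v)$ independent walks. The degree vector is stationary, so at most $q$ walks cross a given edge in a given step in expectation, and $\BO(q+\log n)$ w.h.p. For the terminal walks we can take $q=2\lambda$, because $\gamma\le\min\{d,\deg(v)\}$. For the helper walks of one batch we can take
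\[
q=\frac2d\Big(\frac{\gamma^2}c+1\Big)\frac{2\lambda c}\gamma\le4\lambda\Big(1+\frac c{\gamma d}\Big),
\]
and for all helper walks, in the same way, $q=4\lambda(B+c/(\gamma d))$.

\textbf{Meetings:}
A \emph{meeting} is a pair of walks that end in the same cell, one of a helper $(i,j,b)$ and one of a terminal of group $i$ or $j$. It gives a route of at most $2\tau$ edges between the two.

W.h.p.\ every such terminal and helper have a meeting. As long as the walks of the terminal have hit fewer than $\gamma/2\le c/2$ cells, the next walk hits a new cell with probability at least $1/8$. So w.h.p.\ each run of $\lambda$ walks adds a cell, until $\gamma/2$ cells are hit. Each walk of the helper then ends in one of these cells with probability at least $\gamma/(8c)$. All of them miss with probability at most $e^{-\lambda/8}$.

There are also few meetings. W.h.p.\ a group has $\BO(\lambda c/\gamma)$ terminals and thus $\BO(\lambda^2c)$ walks, of which each cell receives $\BO(\lambda^2)$. For fixed $i$ and $b$, the $\gamma$ helpers of batch $b$ whose label contains group $i$ start at most $2\lambda c$ walks, of which each cell receives $\BO(\lambda)$. Hence a helper walk is in $\tO(1)$ meetings, and a terminal walk is in $\tO(1)$ meetings per batch. Together with the bounds on the walks, this gives:
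\begin{itemize}
\item the routes of one batch use an edge $\tO(1+c/(\gamma d))=\tO(1+c/g^2)$ times;
\item all routes together use an edge $\tO(B+c/(\gamma d))$ times;
\item there are $\tO(c\gamma B)$ routes.
\end{itemize}

\textbf{Links:}
The cells report every meeting to its terminal. The terminal selects one route to each of its helpers and sends along it those of its edges that belong to the helper's block. Its at most $2d$ edges lead to distinct nodes, so the groups at their other ends are independent. Thus it sends $\tO(d/\gamma)$ packets per route w.h.p. For each node and helper, one of the routes that carried an edge is kept as the link. A packet follows a route by carrying the names of its two walks and its current position.

Properties (H1) and (H2) are now established. By~\eqref{eq:par}, a batch serves at most $2d/\gamma$ numbers. Consequently both the packets of the construction and the counts in (H3) are bounded by $\tO(d/\gamma)$ per route. For one edge this gives
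\[
\tO\Big(\Big(B+\frac c{\gamma d}\Big)\frac d\gamma\Big)=\tO\Big(K+\frac c{g^2}\Big),
\]
and in total it gives $\tO(c\gamma B\cdot d/\gamma)=\tO(c\gamma K)$. The $\tO(c\gamma B)$ walks obey the same bounds. Since all walks and routes have $\tO(1)$ edges, forwarding them step by step takes $\tO(K+c/g^2)$ rounds.
\end{proof}

A \emph{job} is a deterministic protocol among some participating nodes and their helpers of one number $z$. It uses only the links of these nodes, and sends $\BO(\log^2n)$ packets on each.

Suppose that a job runs alone, with a first-in first-out queue at each edge. By (H1) and (H2), a packet in the cluster of an edge $e$ arrives within $\Lambda_e=\tO(1+c/g^2)$ rounds, where $c$ is the size of that cluster and $\Lambda_e\ge1$ is an integer. The \emph{latency} of a path $P$ is $\sum_{e\in P}\Lambda_e$. If $P$ is a shortest path of $G'$ with at most $h$ edges, then Lemma~\ref{lem:clusters} gives
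\begin{equation}\label{eq:latency}
\sum_{e\in P}\Lambda_e\le\tO\Big(h+2\tau\sum_{\text{clusters }C}\frac{|V(C)|}{g^2}\Big)=\tO\Big(h+\frac n{g^2}\Big).
\end{equation}
Let $\Lambda=\tO(h+n/g^2)$ be an integer, known to all nodes, that bounds these latencies and every single $\Lambda_e$.

\begin{lemma}\label{lem:jobs}
Consider $n^{\BO(1)}$ jobs, each taking $\tO(\Lambda)$ rounds alone, such that every node participates in $\BO(\log n)$ jobs of each number. Suppose that each job has an independent, uniformly random \emph{delay} in $\{1,\dots,K+\lceil n/g^2\rceil\}$, known to its participants. Then w.h.p.\ all jobs can be run together in $\tO(K+\Lambda)$ rounds with $\tO(\min\{mK,\ m+gnK\})$ messages.
\end{lemma}

\begin{proof}
This is the random delay argument of~\cite{LMR,Gha}. By (H3), the total number of messages is as claimed, and each edge carries $\tO(K+n/g^2)$ of them. Execute round $t$ of a job with delay $t'$ in phase $t+t'$. Packets carry the name and the delay of their job, and each job keeps its own queues.

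For a given edge, direction and phase, the jobs contribute independent indicator variables whose sum has expectation $\tO(1)$. By a Chernoff bound, phases of $\tO(1)$ rounds suffice w.h.p. Every job then behaves exactly as it does alone.
\end{proof}

\subsection{Algorithm for Local Multi-Aggregation}\label{sec:algo}

We first describe a single job, \textsc{Search}, in which all nodes of a part participate. Let $w$ be an even multiple of the length function $\omega$. Each node $v$ has an even start value $0\le s(v)\le M$, where $2\le M\le n^{\BO(1)}$ and $w\le n^{\BO(1)}$. The job computes the even numbers
\[
F(v)=\min_u\big(s(u)+\dist_w(u,v)\big),
\]
where distances are taken in $G'$.

The job maintains a potential $\pi$. An edge $e=\{u,v\}$ has the \emph{reduced length} $\ell(u,v)=w(e)+\pi(u)-\pi(v)$ in the direction from $u$ to $v$. Let $L=\BO(\log n)$ be an integer with $2^{L-1}\ge LM$, and let $\delta_i=2^{L-1-i}$.

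\begin{algorithm}[ht]
\caption{\textsc{Search} (executed by node $v$)}
\begin{algorithmic}[1]
\STATE $\pi(v):=0$
\FOR{$\lceil\log_2M\rceil$ iterations}
  \STATE $p_0(v):=L\cdot(s(v)-\pi(v))$
  \FOR{$i=0,\dots,L-1$}
    \STATE run the even wave and the odd wave of step $i$
    \STATE $p_{i+1}(v):=$ the smaller of the two values that $v$ fired
  \ENDFOR
  \STATE $\pi(v):=\pi(v)+\lfloor p_L(v)/(2L)\rfloor$
\ENDFOR
\STATE output $2\lceil\pi(v)/2\rceil$
\end{algorithmic}
\end{algorithm}

A \emph{wave} of step $i$ uses the parameters
\[
a=L+i+1,\qquad R=2L\delta_i,\qquad \xi=\delta_i/(8\Lambda).
\]
The \emph{window} of $v$ is the unique integer $j(v)$ of the wave's parity with $j(v)R\le p_i(v)<(j(v)+2)R$. Each node sends $\pi(v)$ and $j(v)$ to its helpers and waits $\Lambda$ rounds. Then come rounds $t=0,\dots,32L\Lambda$. A value is \emph{due} for $v$ in round $t$ if it is at most $j(v)R+t\xi$.
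\begin{itemize}
\item Node $v$ keeps the minimum $x(v)$ of $p_i(v)$ and the offers it has received. When $x(v)$ is first due, $v$ \emph{fires}: it fixes $x(v)$ and sends it to all its helpers.
\item A helper keeps an \emph{offer} for each endpoint $v$ of its block. This is the minimum of $x(u)+a\,\ell(u,v)$ over the edges $\{u,v\}$ of the block for which $j(u)=j(v)$ and $x(u)$ has arrived. When the offer is first due, the helper sends it to $v$. It sends no further offer to $v$.
\end{itemize}
Every node fires, because $32L\Lambda\xi=2R$. The wave ends with $\Lambda$ further rounds, in which the remaining packets arrive and are ignored.

\begin{lemma}\label{lem:search}
Suppose that any $u,v$ with $F(u)+\dist_w(u,v)<M$ are joined by a shortest path of latency at most $\Lambda$. Then \textsc{Search} is a job of $\tO(\Lambda)$ rounds, and each node $v$ outputs $F(v)$.
\end{lemma}

\begin{proof}
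\textbf{Runtime:} There are $\BO(\log^2n)$ waves. Each takes $\BO(L\Lambda)$ rounds and sends at most three packets per link. All numbers sent are integers of $\BO(\log n)$ bits.

\textbf{Correctness:} We show that each iteration of the outer loop preserves the conditions $0\le\pi\le s$ and $\ell\ge0$, which hold initially. They imply $\pi\le F$. Write $\err=F-\pi$. Reduced lengths have the same shortest paths as $w$, and
\[
\dist_\ell(u,v)=\dist_w(u,v)+\pi(u)-\pi(v),\qquad \err(v)\le\err(u)+\dist_\ell(u,v).
\]
We prove by induction on $i=0,\dots,L$ that for all $u$ and $v$,
\begin{equation}\label{eq:inv}
L\err(v)\le p_i(v)\le p_0(v),\qquad p_i(v)\le p_i(u)+(L+i)\dist_\ell(u,v)+\delta_i .
\end{equation}
For $i=0$ this follows from $F\le s$ and $0\le p_0\le LM\le\delta_0$.

For the step, let $p^*(v)=\min_u(p_i(u)+a\dist_\ell(u,v))$. Then $p^*\ge L\err$, and $p^*(v)\le p^*(u)+a\dist_\ell(u,v)$ for all $u,v$. So~\eqref{eq:inv} follows for $i+1$ once we show
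\begin{equation}\label{eq:step}
p^*(v)\le p_{i+1}(v)\le\min\{p_i(v),\ p^*(v)+\delta_i/2\}.
\end{equation}
A value fired by $v$ is at most $p_i(v)$. It equals $p_i(u)$ plus $a$ times the reduced length of a walk from some $u$ to $v$, so it is at least $p^*(v)$. It remains to prove the last bound in~\eqref{eq:step} when $p^*(v)<p_i(v)$. Let $u$ attain the minimum in $p^*(v)$.

\emph{There is a fast path.} By~\eqref{eq:inv},
\[
L\err(u)+L\dist_\ell(u,v)\le p^*(v)<p_0(v)=L(s(v)-\pi(v)).
\]
The potentials cancel, which leaves $F(u)+\dist_w(u,v)<s(v)\le M$. Hence there is a shortest path $P=(v_0,\dots,v_q)$ from $u$ to $v$ of latency at most $\Lambda$.

\emph{The path lies in one window.} For a node $y$ of $P$ we have
\[
p_i(u)+a\dist_\ell(u,y)\le p_i(y)\le p_i(u)+(a-1)\dist_\ell(u,y)+\delta_i .
\]
The left inequality holds because otherwise $y$ would be a better choice than $u$, and the right one is~\eqref{eq:inv}. Comparing them gives $\dist_\ell(u,y)\le\delta_i$. As $a\le2L$, we obtain $p_i(u)\le p_i(y)\le p_i(u)+R$. So in one of the two waves, all nodes of $P$ have the window $j=\lfloor p_i(u)/R\rfloor$.

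\emph{The wave follows the path.} Let $e_\mu=\{v_\mu,v_{\mu+1}\}$, and define
\[
t_0=\Big\lceil\frac{p_i(u)-jR}\xi\Big\rceil,\qquad
t_{\mu+1}=t_\mu+2\Lambda_{e_\mu}+\Big\lceil\frac{a\,\ell(v_\mu,v_{\mu+1})}\xi\Big\rceil .
\]
We claim that $v_\mu$ fires by round $t_\mu$. This is clear for $\mu=0$, and whenever $t_\mu\ge32L\Lambda$. Suppose that $v_\mu$ fires by round $t_\mu$, so that its value is at most $jR+t_\mu\xi$. By round $t_\mu+\Lambda_{e_\mu}$, the helper of $e_\mu$ holds an offer for $v_{\mu+1}$ of at most $jR+t_\mu\xi+a\,\ell(v_\mu,v_{\mu+1})$. This offer is due by round $t_{\mu+1}-\Lambda_{e_\mu}$, so the helper has sent some due offer by then. That offer arrives by round $t_{\mu+1}$ and is still due. This proves the claim.

The value that $v$ fires is therefore at most
\[
jR+t_q\xi\le p^*(v)+\xi\Big(1+\sum_{e\in P}(2\Lambda_e+1)\Big)\le p^*(v)+4\Lambda\xi=p^*(v)+\delta_i/2 .
\]
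This proves~\eqref{eq:step} and hence~\eqref{eq:inv}.

Since $\delta_L=1/2$ and all other terms are integers, $p_L(v)\le p_L(u)+2L\,\ell(u,v)$ on every edge. Adding $\lfloor p_L/(2L)\rfloor$ to $\pi$ thus keeps all reduced lengths nonnegative. It keeps $0\le\pi\le s$ because $0\le p_L\le p_0$. As $p_L\ge L\err$, the new error is at most $\lceil\err/2\rceil$. The error starts at no more than $M$, so it ends at $0$ or $1$. Since $F$ is even, the output is $F$.
\end{proof}

Now we run $K$ searches, each from a random set of roots, and hide the identity of a root in the low-order bits of its start value.

\begin{algorithm}[ht]
\caption{\textsc{HelperComp} (for one partition of Lemma~\ref{lem:parts})}
\begin{algorithmic}[1]
\STATE Construct the clusters and the helpers (Lemmas~\ref{lem:clusters} and~\ref{lem:helpers}).
\STATE Each root $r$ draws a uniform number $z_r\in\{1,\dots,K\}$ and a delay. It encodes its ID, $z_r$ and the delay as an integer $0\le\tg(r)<Q$, where $Q=n^{\BO(1)}$ is fixed.
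\STATE Each root joins each of the sets $S_1,\dots,S_K$ independently with probability $1/(2\sigma)$.
\STATE The center of each part draws $K$ delays and broadcasts them on the tree of the part.
\STATE For each $z$, each part runs \textsc{Search} as a job of number $z$, with $w=2Q\omega$ and $M=2Q(k+1)$. The start values are $s(r)=2\tg(r)$ for $r\in S_z$ and $s(v)=M$ for all other nodes.\label{line:search}
\STATE From each output $F(v)<M$, node $v$ decodes a tag and a distance.
\STATE For each root $r$, the nodes $v\in N_k(r)$ send $(r,\dist(r,v))$ to their helpers of number $z_r$, as a job with the delay of $r$.\label{line:report}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:comp}
W.h.p., \textsc{HelperComp} tells each node $v$ all roots $r$ with $v\in N_k(r)$ and their distances. Each helper of number $z_r$ learns the arcs of $\calL_r$ in its block. The algorithm uses $\tO(K+\Lambda)$ rounds and $\tO(\min\{mK,\ m+gnK\})$ messages.
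\end{lemma}

\begin{proof}
\textbf{Correctness:} In search $z$, we have $F(v)<M$ exactly if some root of $S_z$ is within distance $k$ of $v$. In that case $F(v)=2Q\dist(r,v)+2\tg(r)$ for a nearest such root $r$. If $F(u)+\dist_w(u,v)<M$, it follows that $\dist_{G'}(r,u)+\dist_{G'}(u,v)\le k$ for some root $r$. By $(*)$ and~\eqref{eq:latency}, the hypothesis of Lemma~\ref{lem:search} holds. So every decoded pair is correct.

Fix $r$ and $v\in N_k(r)$. With probability at least $\frac1{2\sigma}(1-\frac1{2\sigma})^{\sigma-1}\ge\frac1{4\sigma}$, root $r$ is the only member of $S_z$ within distance $k$ of $v$. Since $K=\Theta(\sigma\log n)$, this happens for some $z$ w.h.p., and then $v$ learns $r$. After Line~\ref{line:report}, a helper knows which of its endpoints lie in $N_k(r)$ and their distances from $r$. This determines its arcs of $\calL_r$.

\textbf{Runtime:} The pipelined broadcast takes $\tO(K+h)$ rounds and $\BO(nK)$ messages. In Line~\ref{line:search}, each node participates in one job of each number. In Line~\ref{line:report}, it participates in at most $\sigma\le K$ jobs with independent uniform numbers, hence in $\BO(\log n)$ jobs of each number w.h.p. The behavior of a job of Line~\ref{line:report}, run alone, does not depend on the delays of the roots. So Lemma~\ref{lem:jobs} applies to both lines. The remaining costs are those of Lemmas~\ref{lem:clusters} and~\ref{lem:helpers}.
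\end{proof}

Algorithm \textsc{HelperAgr} runs one job for each root $r$, with number $z_r$ and the delay of $r$. We state it for an upward sweep; a downward sweep exchanges parents and children.

\begin{algorithm}[ht]
\caption{\textsc{HelperAgr} (the job of root $r$)}
\begin{algorithmic}[1]
\STATE \textbf{Helper}, for each endpoint $v\in N_k(r)$ of its block: wait for $y_r(u)$ from all children $u$ of $v$ whose arc lies in the block. Send $v$ the $\oplus_r$-sum of their terms, or the neutral element if there are none.
\STATE \textbf{Node} $v\in N_k(r)$: wait for one value from each helper of number $z_r$. Combine these values, apply $f_{r,v}$, and send $y_r(v)$ with the descriptor of the sweep to these helpers.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:agr}
W.h.p., \textsc{HelperAgr} performs a sweep for all roots within the bounds of Lemma~\ref{lem:comp}.
\end{lemma}

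\begin{proof}
\textbf{Correctness:} The graph $\calL_r$ is acyclic, and each of its arcs lies in exactly one block of number $z_r$. So every term of Definition~\ref{def:sweep} is counted exactly once. The grouping and order of the terms do not matter.

\textbf{Runtime:} A job sends two packets per link. Let $t(v)$ be the round in which $v$ computes $y_r(v)$ when the job runs alone. Then
\[
t(v)\le\max\Big\{\Lambda,\ \max_{u\text{ child of }v}\big(t(u)+2\Lambda_{\{u,v\}}\big)\Big\}.
\]
Directed paths in $\calL_r$ have latency at most $\Lambda$ by~\eqref{eq:latency}, so $t(v)\le3\Lambda$. Lemma~\ref{lem:jobs} applies as it did to Line~\ref{line:report}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:comp} and~\ref{lem:agr} to each of the $\BO(\log n)$ partitions of Lemma~\ref{lem:parts}, and substitute $K=\tO(\sigma)$ and $\Lambda=\tO(h+n/g^2)$. For $g=\lceil\sqrt{n/(\sigma+h)}\,\rceil$ we have $n/g^2\le\sigma+h$ and $g\le2\sqrt{n/\sigma}$.
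\end{proof}

\begin{remark}[Explicit DLGs]\label{rem:explicit}
For $g=n$ all edges are direct. A node can then receive the value of each parent or child separately and process it in any way. It learns its parent lists by exchanging its at most $\sigma$ distances with its neighbors. This gives the full functionality of~\cite{DHW} in $\tO(\sigma+h)$ rounds with $\tO(m\sigma)$ messages.
\end{remark}

\subsection{Tree Variation}\label{sec:tree}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Run a downward sweep in which $\varphi_r$ returns the ID of the sender and $\oplus_r=\min$. Each $v\in N_k(r)\setminus\{r\}$ learns its parent of smallest ID, and these parents form a shortest-path tree $T_r$.

For an upward sweep through $T_r$, each node appends the ID of its tree parent to its value. The function $\varphi_r$ returns the neutral element for every other receiver. For a downward sweep, terms are labeled with the ID of the sender, and $\oplus_r$ keeps the term with the smallest label.
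\end{proof}

\section{Applications}\label{sec:apps}

We prove Theorem~\ref{thm:apps}. Take $k$ at least the weighted diameter and $\sigma=|S|$. Since $h$ now bounds the hop diameter, Lemma~\ref{lem:parts} provides a spanning tree of $G$ of depth $\tO(h)$.

\subsection{Betweenness Centrality}

A downward sweep computes $\tsp_r(v)$ as the sum over the parents of $v$, starting from $\tsp_r(r)=1$. By the recursion of Brandes~\cite{Bra}, the values $y_r(v)=(1+\delta_{r*}(v))/\tsp_r(v)$ for $v\ne r$ satisfy
\[
y_r(v)=\frac1{\tsp_r(v)}+\sum_{u\text{ child of }v}y_r(u),\qquad
\delta_{r*}(v)=\tsp_r(v)\sum_{u\text{ child of }v}y_r(u).
\]
So one upward sweep yields the dependencies.

As in~\cite{DHW}, we use floating-point numbers of $\BO(\log n)$ bits, here with relative rounding error $\eta=n^{-\alpha-3}$. Rounded addition is not associative, but the following bound holds for every order of evaluation. All terms are nonnegative, each sum has at most $n$ terms, and $\calL_r$ has depth less than $n$. Hence the path counts, the values $y_r(v)$ and the dependencies are each accurate up to a factor $(1\pm\eta)^{\BO(n^2)}$. This lies within $1\pm n^{-\alpha}$ for large $n$.

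\subsection{Closeness Centrality}

Eppstein and Wang~\cite{EW} show the following. Draw $q=\Theta(\varepsilon^{-2}\log n)$ nodes uniformly and independently. Then w.h.p., for every $v$, the average distance from $v$ to the sample, multiplied by $n/(n-1)$, is within $\varepsilon$ times the weighted diameter of the inverse closeness centrality of $v$.

If $q\ge n$, we use all nodes as roots and obtain exact values. Otherwise we number the nodes along the spanning tree, and its center draws and broadcasts the sample. This takes $\tO(q+h)$ rounds and $\BO(nq)$ messages. Theorem~\ref{thm:main} with $\sigma=\min\{q,n\}$ supplies the distances.

\subsection{Minimum Routing Cost Tree}

Each root $r$ knows $\sum_{u\in S}\dist(r,u)$. We select a root $r$ that minimizes this sum, using the spanning tree, and output $T_r$. By the argument of Wong~\cite{Wong}, its routing cost is at most
\[
2|S|\sum_{u\in S}\dist(r,u)\le2\sum_{u,v\in S}\dist(u,v),
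\]
which is at most twice the routing cost of any tree. This completes the proof of Theorem~\ref{thm:apps}.

\appendix
\section{Appendix: Lower Bound for Edgewise Algorithms}

\begin{definition}\label{def:edgewise}
An algorithm for a sweep is \emph{edgewise} if each of its messages names $\BO(1)$ edges and $\BO(1)$ pairs (root, node), and the following holds. For every root $r$ and every arc of $\calL_r$, some node $x$ \emph{evaluates} the arc for $r$, which requires that
\begin{enumerate}
\item $x$ is an endpoint of the edge or has received a message naming the edge, and
\item for each endpoint $y\ne x$, node $x$ sends or receives a message naming $(r,y)$.
\end{enumerate}
Rounds and messages spent on preprocessing are counted.
\end{definition}

A message naming $(r,y)$ typically carries the value of $y$ for root $r$, or a partial sum destined for $y$. In~\cite{DHW} an arc is evaluated at one of its endpoints, and in our algorithm at its helper. The definition excludes, for instance, methods based on fast matrix multiplication.

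\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=\sqrt{n/T}\ge\sqrt A\log n$. Take a random bipartite graph with $n/2$ nodes on each side and edge probability $2d/n$. For large $A$, standard estimates show that with probability $1-o(1)$ it is connected, has diameter $\BO(\log n)$, and has all degrees between $d/2$ and $2d$.

We also need small node sets to span few edges. A fixed set of $u\le n\log n/d$ nodes spans at least $tu$ edges with probability at most
\[
\binom{u^2}{tu}\Big(\frac{2d}n\Big)^{tu}\le\Big(\frac{2e\log n}t\Big)^{tu}.
\]
For a suitable integer $t=\Theta(\log n)$ this is at most $n^{-3u}$. By a union bound, with probability $1-o(1)$ every set $U$ of at most $n\log n/d$ nodes spans $\BO(|U|\log n)$ edges. Fix a graph with all these properties, and choose any $\sigma$ roots.

The graph is bipartite and $k$ is its diameter, so every edge is an arc of every $\calL_r$. An execution must therefore perform $m\sigma$ evaluations. Within $T$ rounds a node $x$ receives at most $2dT$ messages, so it can evaluate only $\BO(dT)=\BO(n/d)$ different edges. Let $U_{x,r}$ be the set of endpoints of the arcs that $x$ evaluates for $r$. Then $|U_{x,r}|=\BO(n/d)$, so $x$ evaluates $\BO(|U_{x,r}|\log n)$ arcs for $r$.

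If $U_{x,r}$ is nonempty, at least half of its nodes differ from $x$. For each such node $y$, some message sent or received by $x$ names $(r,y)$. Hence $\sum_{x,r}|U_{x,r}|$ is at most a constant times the total number of messages. That number is therefore $\Omega(m\sigma/\log n)=\Omega(n\sigma\sqrt{n/T}/\log n)$.
\end{proof}

\end{document}
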